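\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pb}{\bar p}
\newcommand{\cS}{\mathcal S}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ch}{[\![2n/3]\!]}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[The Chv\'atal--Janson theorem under limited independence]
{On the Chv\'atal--Janson theorem\\ under limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability that a binomial variable with parameters $n$ and $m/n$ is at
most its mean $m$ exceeds $1/2$, and it is smallest when $m$ is the integer
nearest to $2n/3$. We ask how much of this survives if the trials are only
$k$-wise independent. For $m/n$ in a compact subset of $(1/2,1)$, the least $k$
that forces $m$ to be a median is $(n-m)(n+2m)/n+O(n^{1/3}\log^{2/3}n)$, which
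is about $7n/9$ at Chv\'atal's point. For large $n$, the location of the
minimum does not survive even for $k=n-1$: the worst-case probability is
smallest at $m\sim n/2$ if $k<n$ and $k\sim n$. It is smallest at
$m\sim 7n/12$ if $\sqrt{n\log n}\ll k\ll n$.
\end{abstract}

\maketitle

\section{Introduction}

Let $B=B(n,m/n)$ be a binomial random variable with integer mean $m$, let
$q_m=P(B\le m)$, and write $[\![\cdot]\!]$ for the nearest integer. Neumann
(1966) showed that $m$ is the unique median of $B$, so that $q_m>1/2$; see also
Jogdeo and Samuels (1968). The best lower bound for a given $n$ was conjectured
by Chv\'atal.

\medskip
\noindent{\bf Chv\'atal--Janson theorem.} {\it If $n\ge2$, then
$q_m\ge q_{\ch}$ for $m=0,\dots,n$.}
\medskip

Janson (2021) proved this for large $n$, and Barabesi, Pratelli and Rigo (2021)
proved it for every $n\ge2$. Other proofs are in Sun (2021) and, in an
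equivalent form, in Dmitriev and Zhukovskii (2018, Theorem 3).

We study how far the independence of the trials can be weakened in these
results. For $1\le k\le n$, let $\cS(n,m,k)$ be the class of sums
$S=X_1+\dots+X_n$ of Bernoulli variables with parameter $m/n$, any $k$ of which
are independent. Put
$$q_{m,k}=\min\{P(S\le m):S\in\cS(n,m,k)\}.$$
Then $q_{m,k}$ is nondecreasing in $k$, and $q_{m,n}=q_m$.

The closest earlier work concerns fair bits. There, $k$-wise independence
determines the distribution function of $S$ up to $O(k^{-1/2})$; see Benjamini,
Gurel-Gurevich and Peled (2012) and, for weighted sums, Diakonikolas, Kane and
Nelson (2010). Derksen, Ivanov, Lee and Viola (2024, Theorem 3) showed that
this order is attained, using a construction of Boppana, H\aa stad, Lee and
Viola (2019). Such estimates do not answer our question, since both the margin
$q_m-1/2$ and its variation with $m/n$ are of order $n^{-1/2}$. We need
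$q_{m,k}$ for biased bits, with an error $o(n^{-1/2})$.

Our first result finds the amount of independence that makes the mean a median.

\begin{thm}\label{t1}
Let $n/2<m<n$ and
$$\kappa=\kappa(n,m)=\frac{(n-m)(n+2m)}{n}.$$
\begin{itemize}
\item[(i)] If $\kappa<k\le n$ and $S\in\cS(n,m,k)$, then $P(S\le m)$ and
$P(S\ge m)$ differ from $P(B\le m)$ and $P(B\ge m)$, respectively, by at most
$$n^5\exp\Big(-\frac{(k-\kappa)^{3/2}}{2\sqrt n}\Big).$$
In particular, both exceed $1/2$ if $k\ge\kappa+6n^{1/3}(\log n)^{2/3}$.
\item[(ii)] For each $\varepsilon>0$ there is $C_\varepsilon$ such that
$q_{m,k}<1/2$ whenever $1/2+\varepsilon\le m/n\le1-\varepsilon$ and
$1\le k\le\kappa-C_\varepsilon n^{1/3}$.
\end{itemize}
\end{thm}

Passing to $n-S$ gives the corresponding threshold $m(3n-2m)/n$ for the median
property when $m<n/2$. At $m=\ch$ the threshold is $7n/9+O(1)$. Thus, if
$k/n\to\alpha<7/9$, the probability at Chv\'atal's point can fall below $1/2$,
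whereas for $\alpha>7/9$ it is exponentially close to its binomial value. One
might expect the Chv\'atal--Janson theorem to persist in the second case, at
least approximately. It does not.

\begin{thm}\label{t2}
Let $1\le k=k_n\le n-1$, and let $m_n$ be any minimizer of $m\mapsto q_{m,k}$.
For all large $n$,
$$q_{m_n,k}\le q_{\ch}-\frac1{10\sqrt n}.$$
Moreover, if $k/n\to\alpha$, then
$$\limsup_{n\to\infty}\Big|\frac{m_n}n-\frac12\Big|
\le\frac{\sqrt{9-8\alpha}-1}{4}.$$
In particular, $\limsup m_n/n<2/3$ if $\alpha>7/9$, and $m_n/n\to1/2$ if
$\alpha=1$.
\end{thm}

With much less independence, another constant takes the place of $2/3$.

\begin{thm}\label{t3}
Let $k=k_n$ satisfy $k/n\to0$ and $k/\sqrt{n\log n}\to\infty$. Uniformly for
$p=m/n$ in compact subsets of $(0,1)$,
\begin{equation}\label{exp}
q_{m,k}=\frac12-\sqrt{\frac{\pi}{4k}}
+\frac{7-2p}{6\sqrt{2\pi np(1-p)}}+o(n^{-1/2}).
\end{equation}
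If $m_n$ is any minimizer of $q_{m,k}$ over $m\in\{0,\dots,n\}$, then
$m_n/n\to7/12$.
\end{thm}

We do not determine the limit of $m_n/n$ when $k/n\to\alpha\in(0,1)$, or when
$k=O(\sqrt{n\log n})$.

The beta integrals used by Barabesi, Pratelli and Rigo (2021) are not available
without full independence. We start instead from the linear programming
description of $\cS(n,m,k)$, as in Benjamini, Gurel-Gurevich and Peled (2012),
and use ideas from approximation theory. Lemma \ref{decay} is a discrete
restricted-range inequality in the spirit of Mhaskar and Saff (1985). The
transition behind it, and its width $n^{1/3}$, are familiar from the Fourier
coefficients of powers of a Blaschke factor (Szehr and Zarouf, 2020). The nodes
of alternating parity in Lemma \ref{oneside} correspond to the dual feasible
bases of Pr\'ekopa (1990). Lemma \ref{high} is a form of the inequality for
incomplete polynomials (Kemperman and Lorentz, 1979). For Theorem \ref{t3} we
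use Beurling's extremal function (Vaaler, 1985) in one direction. In the other
we refine the idea, used by Derksen et al.\ (2024), of concentrating $S$ on an
arithmetic progression; our progression has a non-integer step.

\section{Notations and Preliminaries}

For $0<m<n$ we write
$$p=m/n,\quad \pb=1-p,\quad \sigma^2=np\pb,\quad r=\pb/p,\quad
\beta=2p-1=\frac{1-r}{1+r},$$
and $w_j=P(B=j)$ for $j\in\Z$. The largest of the $w_j$ is $w_m$, and
Stirling's formula gives
\begin{equation}\label{stir}
e^{-1/6}\le e^{-1/(12\sigma^2)}\le\sigma\sqrt{2\pi}\,w_m\le1 .
\end{equation}
By Jogdeo and Samuels (1968),
\begin{equation}\label{js}
\min\{P(B\le m),P(B\ge m)\}\ge\frac12+\frac{w_m}3 .
\end{equation}
By Janson (2021, Section 5), uniformly for $p$ in compact subsets of $(0,1)$,
\begin{equation}\label{jan}
q_m=\frac12+\frac{2-p}{3\sigma\sqrt{2\pi}}+O(n^{-3/2}).
\end{equation}

Let $P_0,\dots,P_n$ be the Krawtchouk polynomials, orthonormal for the law of
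$B$. They satisfy $xP_i=a_{i+1}P_{i+1}+a_i'P_i+a_iP_{i-1}$, with $a_i'$ real
and $a_i^2=i(n-i+1)p\pb\le i\sigma^2$, and
\begin{equation}\label{kraw}
\sum_jw_jP_i(j)z^j=\binom ni^{1/2}(p\pb)^{i/2}(z-1)^i(\pb+pz)^{n-i}.
\end{equation}
Let $\Delta$ be the forward difference. Applying \eqref{kraw} with $n+i$ trials
and the same $p$, and then the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{diff}
\|\Delta w\|_1\le1/\sigma,\qquad\|\Delta^2w\|_1\le\sqrt2/\sigma^2 .
\end{equation}
For every finitely supported sequence $(y_j)_{j\in\Z}$ and every
$\theta\notin2\pi\Z$,
\begin{equation}\label{abel}
\Big|\sum_{j\le m}y_j\cos((m+1-j)\theta)+\frac{y_m}2\Big|
\le\frac{\|\Delta^2y\|_1}{2\sin^2(\theta/2)}.
\end{equation}
Indeed, by summation by parts, $4\sin^2(\theta/2)$ times the expression between
the bars equals
$(y_m-y_{m-1})\cos\theta-\sum_{j<m}\Delta^2y_{j-1}\cos((m+1-j)\theta)$, and
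$|y_m-y_{m-1}|\le\|\Delta^2y\|_1$.

Finally, let $V_d$ be the space of sequences $g(j)=r^jQ(j)$, $j\ge0$, where $Q$
is a real polynomial of degree less than $d$. Equivalently,
$\sum_{j\ge0}g(j)z^j=N(z)/(1-rz)^d$ with $N$ a real polynomial of degree less
than $d$. For $p>1/2$ we use the Blaschke factor
\begin{equation}\label{bl}
b(z)=\frac{z-r}{1-rz},\qquad\text{which satisfies}\qquad
\frac{b(z)-1}{b(z)+1}=\frac1\beta\,\frac{z-1}{z+1}.
\end{equation}
The first lemma is standard.

\begin{lem}\label{lp}
Let $0<m<n$, $1\le k<n$ and $d=n-k$. For $\mu_0,\dots,\mu_n\ge0$, the following
are equivalent:
\begin{itemize}
\item[(a)] $\mu$ is the law of some $S\in\cS(n,m,k)$;
\item[(b)] $\sum_j\mu_jf(j)=Ef(B)$ for every polynomial $f$ of degree at most
$k$;
\item[(c)] $\mu_j=w_j(1+(-1)^jg(j))$ for $0\le j\le n$, for some $g\in V_d$.
\end{itemize}
Moreover, $q_{m,k}$ is the maximum of $Ef(B)$ over the real polynomials $f$ of
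degree at most $k$ such that $f(j)\le I_{\{j\le m\}}$ for $j=0,\dots,n$.
\end{lem}

\begin{proof}
If (a) holds, then $E\binom Sh=\binom nhp^h$ for $h\le k$, which gives (b).
Conversely, given (b), draw $S$ from $\mu$ and put $S$ ones in uniformly chosen
positions. Any $h\le k$ prescribed coordinates are all equal to one with
probability $E\binom Sh/\binom nh=p^h$, and (a) follows.

Since $w_j(-r)^j=\pb^{\,n}(-1)^j\binom nj$, and $\Delta^n$ annihilates
polynomials of degree less than $n$, (c) implies (b). Without the sign
constraint, (b) and (c) both define affine spaces of dimension $d$, so they are
equivalent. The last assertion is linear programming duality.
\end{proof}

In the next two lemmas, $n/2<m<n$, $\kappa<k<n$, and
$$d=n-k,\qquad t=k-\kappa,\qquad\eta=\exp\big(-t^{3/2}/(2\sqrt n)\big).$$
Since $\kappa=n-\beta m$, we have $d=\beta m-t$.

\begin{lem}\label{decay}
If $\eta\le1/2$ and $g\in V_d$, then
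$\sup_{j\ge m}|g(j)|\le\sqrt{2n}\,\eta\,\sup_{j\ge0}|g(j)|$.
\end{lem}

\begin{proof}
Let $G(z)=\sum_{j\ge0}g(j)z^j=N(z)/(1-rz)^d$ and $1<R<1/r$. The function
$G/b^d=N(z)/(z-r)^d$ is analytic for $|z|>r$, including at infinity. Hence its
quadratic mean on $|z|=R$ is at most its quadratic mean on $|z|=1$. Since
$$|b(z)|^2=1+\frac{(1-r^2)(|z|^2-1)}{|1-rz|^2},$$
we have $|b|=1$ on $|z|=1$ and $|b|\le b(R)$ on $|z|=R$. Parseval's identity
gives
$$\sum_{j\ge0}g(j)^2R^{2j}\le b(R)^{2d}\sum_{j\ge0}g(j)^2 .$$
Take $s=\frac12\sqrt{t/n}\le\frac12$ and $R=(1+\beta s)/(1-\beta s)$. By
\eqref{bl}, $b(R)=(1+s)/(1-s)$. Therefore
\begin{align*}
\log\big(b(R)^dR^{-m}\big)&=2d\artanh s-2m\artanh(\beta s)\\
&\le2ds+ds^3-2m\beta s\le-2ts+ns^3\le\log\eta .
\end{align*}
It follows that $\sum_{j\ge m}g(j)^2\le\eta^2\sum_{j\ge0}g(j)^2$. As
$\eta\le1/2$, this gives $\sum_{j\ge m}g(j)^2\le2\eta^2\sum_{j<m}g(j)^2$, which
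implies the lemma.
\end{proof}

Lemma \ref{decay} needs a bound on $|g|$, while Lemma \ref{lp} only supplies
the one-sided bound $(-1)^jg(j)\ge-1$. The next lemma shows that this costs
only a power of $n$.

\begin{lem}\label{oneside}
Suppose that $n^5\eta<1$, $g\in V_d$, and $(-1)^jg(j)\ge-1$ for $0\le j\le m$.
Then $|g(j)|\le n^5\eta$ for all $j\ge m$.
\end{lem}

\begin{proof}
Choose integers $0\le x_1<\dots<x_d$ that maximize
$\prod_ir^{x_i}\prod_{i<l}(x_l-x_i)$. The maximum exists because $r<1$. The
sequences
$$\Lambda_i(j)=r^{j-x_i}\prod_{l\ne i}\frac{j-x_l}{x_i-x_l}$$
belong to $V_d$, and maximality gives $|\Lambda_i(j)|\le1$ for all $j\ge0$. By
Lemma \ref{decay}, $|\Lambda_i(j)|\le\sqrt{2n}\,\eta<1$ for $j\ge m$. Since
$\Lambda_i(x_i)=1$, every $x_i$ is at most $m-1$.

Fix $\delta\in\{0,1\}$, and let $y_i\in\{x_i,x_i+1\}$ satisfy
$y_i\equiv i+\delta\pmod2$. The sequence $x_i-i$ is nondecreasing, hence so is
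$y_i-i$. Thus $0\le y_1<\dots<y_d\le m$ and, for $l\ne i$,
$$|x_i-x_l|\le|y_i-y_l|+1\le|y_i-y_l|\Big(1+\frac1{|i-l|}\Big).$$
Let $M_i$ be defined like $\Lambda_i$, with the nodes $y_l$ in place of $x_l$,
and let $j\ge m$. We have $0\le j-y_l\le j-x_l$, $1/r\le n$, and
$\prod_{l\ne i}(1+1/|i-l|)=i(d-i+1)\le d^2$. Hence
$|M_i(j)|\le nd^2|\Lambda_i(j)|$, and
$$\sum_i|M_i(j)|\le n^4\sqrt{2n}\,\eta\le n^5\eta .$$
Also $M_i(j)=(-1)^{d-i}|M_i(j)|=(-1)^{d+\delta+y_i}|M_i(j)|$. Lagrange's
formula $g(j)=\sum_ig(y_i)M_i(j)$ therefore yields
$$(-1)^{d+\delta}g(j)=\sum_i(-1)^{y_i}g(y_i)\,|M_i(j)|\ge-n^5\eta .$$
The two choices of $\delta$ give the result.
\end{proof}

The last two lemmas concern the range of $k$ in Theorem \ref{t3}. They show,
from opposite sides, that $k$ moments determine the characteristic function of
$S$ up to a frequency close to $\sqrt{2k}/\sigma$. Put
$v(\theta)=4p\pb\sin^2(\theta/2)$, so that
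$|\pb+pe^{\ii\theta}|^2=1-v(\theta)$.

\begin{lem}\label{low}
Let $k$ be as in Theorem \ref{t3}, and let
$T=(\sqrt{2k}-10\sqrt{\log n})/\sigma$. For all large $n$, all $0<m<n$ and all
$S\in\cS(n,m,k)$,
$$|Ee^{\ii\theta S}-Ee^{\ii\theta B}|\le|\theta|\,n^{-7}
\qquad\text{for }|\theta|\le T.$$
\end{lem}

\begin{proof}
Let $l=\lfloor k/2\rfloor$, $c_i(s)=E[P_i(B)e^{\ii sB}]$ and
$A_s(x)=\sum_{i<l}c_i(s)P_i(x)$. By \eqref{kraw}, $|c_i(s)|^2=P(Y=i)$, where
$Y$ is binomial with parameters $n$ and $v(s)$. For $|s|\le T/2$,
$$EY\le\sigma^2s^2\le\lambda:=\big(\sqrt{k/2}-5\sqrt{\log n}\big)^2 .$$
Chernoff's bound gives $P(Y\ge y)\le\exp(-(\sqrt y-\sqrt\lambda)^2)$ for
$y\ge\lambda$. Since $\sqrt{l-1}-\sqrt\lambda\ge4\sqrt{\log n}$ for large $n$,
we get $|c_{l-1}(s)|^2+|c_l(s)|^2\le n^{-16}$.

The three-term recurrence gives
$c_i'=\ii(a_{i+1}c_{i+1}+a_i'c_i+a_ic_{i-1})$, and hence
$$\frac{\partial}{\partial s}\big(e^{-\ii sx}A_s(x)\big)
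=\ii a_le^{-\ii sx}\big(c_l(s)P_{l-1}(x)-c_{l-1}(s)P_l(x)\big).$$
As $2l\le k$, the variables $P_0(S),\dots,P_l(S)$ are orthonormal. In
particular $\|A_s(S)\|_2\le1$. Integrating the last identity from $A_0=1$, we
find $\|A_s(S)-e^{\ii sS}\|_2\le|s|\sigma\sqrt l\,n^{-8}$ for $|s|\le T/2$. By
the Cauchy--Schwarz inequality,
$$\big|Ee^{2\ii sS}-E[A_s(S)^2]\big|\le2|s|\sigma\sqrt l\,n^{-8}\le|s|\,n^{-7}.$$
The same bound holds for $B$, and $E[A_s(S)^2]=E[A_s(B)^2]$ because $A_s^2$ has
degree at most $k$. Take $s=\theta/2$.
\end{proof}

\begin{lem}\label{high}
Let $k$ be as in Theorem \ref{t3}, and let $p$ range over a compact subset of
$(0,1)$. For all large $n$ there is
$$T'=\frac{\sqrt{2k}}\sigma
\Big(1+O\Big(\frac kn+\sqrt{\frac{\log n}k}\Big)\Big)$$
such that every real polynomial $f$ of degree at most $k$ satisfies
$$\big|E[f(B)e^{\ii\theta B}]\big|\le n^{-5}E|f(B)|
\qquad\text{for }T'\le|\theta|\le\pi.$$
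\end{lem}

\begin{proof}
Let $d=n-k$. By \eqref{kraw}, $E[f(B)z^B]$ is the product of $(\pb+pz)^d$ and a
real polynomial of degree at most $k$. Hence
$$\big|E[f(B)e^{\ii\theta B}]\big|^2=(1-v)^dU(v),\qquad v=v(\theta),$$
for a polynomial $U$ of degree at most $k$. In particular,
$(1-v)^d|U(v)|\le M:=(E|f(B)|)^2$ for $0\le v\le4p\pb$.

Put $s=k/(2d)$ and $v_0=4s/(1+s)^2$. For large $n$ we have $s<1$ and
$v_0<4p\pb$. Substitute $v=v_0(2+\zeta+1/\zeta)/4$, so that
$$1-v=\frac{(1-s\zeta)(1-s/\zeta)}{(1+s)^2}.$$
The function $\zeta^{-k}U(v)\big((1-s/\zeta)/(1+s)\big)^{2d}$ is analytic for
$|\zeta|\ge1$, including at infinity. On $|\zeta|=1$ we have $v\in[0,v_0]$, and
the modulus of this function is $(1-v)^d|U(v)|\le M$. It is therefore bounded
by $M$ for $|\zeta|\ge1$.

As $\zeta=e^\tau$ runs over $[1,1/s]$, the point $v=v_0\cosh^2(\tau/2)$ runs
over $[v_0,1]$. For these points,
$$(1-v)^d|U(v)|\le Me^{k\tau}\Big(\frac{1-se^\tau}{1-se^{-\tau}}\Big)^d
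\le Me^{k\tau-2ds\sinh\tau}\le Me^{-k\tau^3/6},$$
where we used
$\log\frac{1-se^\tau}{1-se^{-\tau}}=-2\sum_{h\ge1}s^h\sinh(h\tau)/h$. The
right-hand side is at most $Mn^{-10}$ if $\tau\ge\tau_0=(60\log n/k)^{1/3}$.
Define $T'\in(0,\pi)$ by $v(T')=v_0\cosh^2(\tau_0/2)$. Since
$v_0=(2k/n)(1+O(k/n))$ and $\tau_0^2=O(\sqrt{\log n/k})$, the number $T'$ has
the stated form.
\end{proof}

\section{Proof of the main results}

\subsection*{Proof of Theorem \ref{t1}(i)}
The bound is trivial if $k=n$ or $n^5\eta\ge1$. Otherwise, Lemmas \ref{lp} and
\ref{oneside} give
$$|P(S=j)-w_j|\le n^5\eta\,w_j\qquad\text{for }m\le j\le n.$$
Summing over $j>m$, and over $j\ge m$, proves the first assertion.

If $k-\kappa\ge6n^{1/3}(\log n)^{2/3}$, then $n\ge7$ and
$n^5\eta\le n^{-2}<1/(3(n+1))\le w_m/3$. The second assertion now follows from
\eqref{js}. \qed

\subsection*{Proof of Theorem \ref{t1}(ii)}
We construct a law that, near $m$, is almost entirely carried by
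$m\pm1,m\pm3,\dots$. In this proof, $C$ and the implied constants depend only
on $\varepsilon$. Let $A\ge1$ be a constant to be chosen, and put
$$l=\lceil An^{1/3}\rceil,\qquad c=\lfloor\beta m\rfloor,\qquad d=c+2l.$$
For large $n$ we have $2l\le c$ and $d<n$.

By \eqref{bl}, $b(e^{\ii\theta})=e^{\ii\varphi(\theta)}$, where $\varphi$ is
the odd analytic bijection of $[-\pi,\pi]$ given by
$\tan(\varphi/2)=\beta^{-1}\tan(\theta/2)$. It satisfies
\begin{equation}\label{phase}
\beta\le\varphi'\le1/\beta,\qquad
|\varphi(\theta)-\theta/\beta|\le C|\theta|^3 .
\end{equation}
Consider Jackson's kernel
$$J(u)=\Big(\frac{\sin(lu/2)}{\sin(u/2)}\Big)^4
=\sum_{|\nu|\le2l-2}\gamma_\nu e^{\ii\nu u}.$$
The $\gamma_\nu$ are real, and
$\int_{-\pi}^\pi u^2J(u)\,du\le Cl^{-2}\int_{-\pi}^\pi J(u)\,du$. Let $\Theta$
be a random variable on $[-\pi,\pi]$ with density proportional to
$J(\varphi(\theta))$. By \eqref{phase}, $E\Theta^2\le C/l^2$. Define
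$$g(j)=E\Big[e^{\ii(c\varphi(\Theta)-j\Theta)}\,
\frac{1-r}{1-re^{\ii\Theta}}\Big],\qquad j\in\Z .$$
Up to a positive factor, the $g(j)$ with $j\ge0$ are the Taylor coefficients of
$\sum_\nu\gamma_\nu b(z)^{c+\nu}/(1-rz)$. All the exponents $c+\nu$ lie in
$[0,d-1]$, so $(g(j))_{j\ge0}\in V_d$.

Since $|1-re^{\ii\theta}|\ge1-r$, we have
\begin{equation}\label{smooth}
\|g\|_\infty\le1,\qquad\|\Delta g\|_\infty\le C/l,\qquad
\|\Delta^2g\|_\infty\le C/l^2 .
\end{equation}
By \eqref{phase}, $|c\varphi(\theta)-m\theta|\le C|\theta|+Cn|\theta|^3$. Using
$|e^{\ii u}-1|\le\min\{2,|u|\}$ and $\min\{2,|u|\}\le2|u|^{1/3}$, we obtain
\begin{equation}\label{peak}
|g(m)-1|\le Cn^{1/3}E|\Theta|\le C/A .
\end{equation}

By Lemma \ref{lp} and \eqref{smooth},
$$\mu_j=w_j\big(1-(-1)^{m-j}g(j)\big),\qquad0\le j\le n,$$
is the law of some $S\in\cS(n,m,n-d)$. By \eqref{diff} and \eqref{smooth},
$$\|\Delta^2(wg)\|_1\le\|\Delta^2w\|_1+2\|\Delta w\|_1\|\Delta g\|_\infty
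+\|\Delta^2g\|_\infty=O(n^{-2/3}).$$
So \eqref{abel}, with $\theta=\pi$ and $y=wg$, gives
$P(S\le m)=q_m-\frac12w_mg(m)+O(n^{-2/3})$. From \eqref{stir}, \eqref{jan} and
\eqref{peak},
$$\sigma\sqrt{2\pi}\Big(P(S\le m)-\frac12\Big)
\le\frac{2-p}3-\frac12+\frac CA+O(n^{-1/6})
=-\frac\beta6+\frac CA+O(n^{-1/6}).$$
As $\beta\ge2\varepsilon$, we can fix $A$ so that the right-hand side is
negative for all large $n$. Then $q_{m,k}<1/2$ for every $k\le n-d$, and
$n-d\ge\kappa-2l\ge\kappa-(2A+2)n^{1/3}$. Take $C_\varepsilon\ge2A+2$ so large
that the statement is empty for the remaining values of $n$. \qed

\subsection*{Proof of Theorem \ref{t2}}
Let $m=\lceil n/2\rceil$, so that $r\le1$. By Lemma \ref{lp},
$\mu_j=w_j(1-(-1)^{m-j}r^j)$ is the law of some $S\in\cS(n,m,n-1)$. For even
$n$ this is the familiar example of fair bits with prescribed parity. We have
$$q_m-P(S\le m)=\pb^{\,n}\sum_{j\le m}(-1)^{m-j}\binom nj
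=\pb^{\,n}\binom{n-1}m=\pb\,r^mw_m .$$
Here $r^m=1$ for even $n$, and $r^m\to1/e$ along odd $n$. By \eqref{stir} and
\eqref{jan},
$$q_{m_n,k}\le q_{m,n-1}\le\frac12+\frac{1-1/e+o(1)}{\sqrt{2\pi n}},\qquad
q_{\ch}=\frac12+\frac{2\sqrt2/3+o(1)}{\sqrt{2\pi n}}.$$
The first assertion follows, because $(2\sqrt2/3-1+1/e)/\sqrt{2\pi}>0.12$. In
particular, $0<m_n<n$ for large $n$.

The function $(1-p)(1+2p)$ is strictly decreasing on $[1/2,1]$, and equals
$\alpha$ at $p_\alpha=(1+\sqrt{9-8\alpha})/4$. Put $m_n'=\max\{m_n,n-m_n\}$,
and suppose that $m_n'/n$ tends to a limit greater than $p_\alpha$ along a
subsequence. Along it, $(k-\kappa(n,m_n'))/n$ has a positive limit. Apply
Theorem \ref{t1}(i) to $S$ if $m_n>n/2$, and to $n-S$ otherwise. Together with
the Chv\'atal--Janson theorem, this gives
$$q_{m_n,k}\ge q_{m_n}-o(n^{-1/2})\ge q_{\ch}-o(n^{-1/2}),$$
contrary to the first assertion. Hence $\limsup m_n'/n\le p_\alpha$, as
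required. \qed

\subsection*{Proof of Theorem \ref{t3}}
Let
$$K(y)=\Big(\frac{\sin\pi y}{\pi y}\Big)^2
=\int_{-1}^1(1-|u|)\cos(2\pi uy)\,du .$$
For $L\ge1$ and real $x$, Poisson's summation formula gives
\begin{equation}\label{comb}
\sum_{\nu\in\Z}K(\nu/L)\cos(2\pi\nu x/L)=L\sum_{h\in\Z}(1-|x-hL|)_+\ge0,
\qquad\sum_{\nu\in\Z}K(\nu/L)=L .
\end{equation}
By Vaaler (1985, Lemma 5 and Theorem 6), there is an odd function
$$H(y)=\int_{-1}^1\psi(u)\frac{\sin(2\pi uy)}{\pi u}\,du,\qquad0\le\psi\le1,$$
such that $|H(y)-\sgn y|\le K(y)$ for all real $y$.

\medskip\noindent{\it Lower bound.} Let $0<m<n$ be arbitrary, and let
$L=\max\{1,2\pi/T\}$, with $T$ as in Lemma \ref{low}. For $j\in\Z$ put
$y_j=(j-m-1)/L$ and $F(j)=\frac12(1-H(y_j)-K(y_j))$. Then
$$I_{\{j\le m\}}-F(j)
=\tfrac12\big(H(y_j)-\sgn y_j+K(y_j)-I_{\{j=m+1\}}\big)\ge0 .$$
The sum of these numbers over $j\in\Z$ is $(L-1)/2$, by \eqref{comb} and
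because $H-\sgn$ is odd. The integrals for $H(y_j)$ and $K(y_j)$ involve only
frequencies of modulus at most $2\pi/L=\min\{2\pi,T\}$. Hence Lemma \ref{low}
gives $EF(S)=EF(B)+O(n^{-7})$ for every $S\in\cS(n,m,k)$. Since
$P(S\le m)\ge EF(S)$ and $w_j\le w_m$, we obtain
$$q_{m,k}\ge q_m-\tfrac12w_m(L-1)-O(n^{-7}).$$
If $L=1$, then $q_{m,k}>1/2$ for large $n$, by \eqref{js}. If $L>1$, then
\eqref{stir} gives
$$\frac{w_mL}2\le\frac{\sqrt{\pi/2}}{\sqrt{2k}-10\sqrt{\log n}}
=\sqrt{\frac\pi{4k}}+O\Big(\frac{\sqrt{\log n}}k\Big).$$
Thus, uniformly over all $m$ for which $L>1$,
\begin{equation}\label{lower}
q_{m,k}\ge q_m+\frac{w_m}2-\sqrt{\frac\pi{4k}}-o(n^{-1/2}).
\end{equation}
If $p$ stays in a compact subset of $(0,1)$, then $T\to0$, so \eqref{lower}
applies.

\medskip\noindent{\it Upper bound.} Let $p$ stay in a compact subset of
$(0,1)$, and now put $L=2\pi/T'$, with $T'$ as in Lemma \ref{high}. By the
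assumptions on $k$,
\begin{equation}\label{step}
L=\frac{2\pi\sigma}{\sqrt{2k}}+o(1),\qquad L\to\infty .
\end{equation}
Let $f$ attain the maximum in Lemma \ref{lp}, and define
$$D_j=w_j\big(I_{\{j\le m\}}-f(j)\big)\ge0,\qquad
D(\theta)=\sum_jD_j\cos((m+1-j)\theta).$$
By \eqref{lower}, $|D(\theta)|\le D(0)=q_m-q_{m,k}=O(k^{-1/2})$. Also
$E|f(B)|\le q_m+D(0)\le2$. Since $D_j\ge0$, \eqref{comb} gives
$\sum_\nu K(\nu/L)D(\nu T')\ge0$, and therefore
\begin{equation}\label{key}
D(0)\ge\frac{w_m}2(L-1)
-\sum_{\nu\ne0}K(\nu/L)\Big|D(\nu T')+\frac{w_m}2\Big| .
\end{equation}
We split the last sum in two, noting that
$K(\nu/L)=L^2\sin^2(\nu T'/2)/(\pi\nu)^2$.

Suppose first that $\nu$ is at distance at least $1$ from $L\Z$. Then $\nu T'$
is at distance at least $T'$ from $2\pi\Z$. By \eqref{diff}, \eqref{abel} and
Lemma \ref{high},
$$\Big|D(\nu T')+\frac{w_m}2\Big|
\le\frac1{\sigma^2\sin^2(\nu T'/2)}+2n^{-5}.$$
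These $\nu$ contribute $O(L^2/n)=O(1/k)$ in total.

Each remaining $\nu\ne0$ satisfies $|\nu-hL|<1$ for an integer $h\ne0$, and at
most two values of $\nu$ correspond to each $h$. For them
$|\sin(\nu T'/2)|\le\pi/L$, so $K(\nu/L)\le\nu^{-2}\le4/(hL)^2$. These $\nu$
contribute $O(k^{-1/2}L^{-2})=O(\sqrt k/n)$ in total.

Both contributions are $o(n^{-1/2})$. By \eqref{key}, \eqref{step} and
\eqref{stir},
$$q_m-q_{m,k}=D(0)\ge\sqrt{\frac\pi{4k}}-\frac{w_m}2-o(n^{-1/2}).$$
This matches \eqref{lower}. Formula \eqref{exp} now follows from \eqref{stir}
and \eqref{jan}, because $(2-p)/3+1/2=(7-2p)/6$.

\medskip\noindent{\it The minimizer.} Put
$$z_m=\sqrt{2\pi n}\,\Big(q_{m,k}-\frac12+\sqrt{\frac\pi{4k}}\Big),\qquad
\Phi(p)=\frac{7-2p}{6\sqrt{p\pb}} .$$
Since $\Phi'(p)=(p-7/12)/(p\pb)^{3/2}$, the function $\Phi$ has its unique
minimum at $7/12$, where it equals $\sqrt{35}/3<2$. By \eqref{exp},
$z_m=\Phi(p)+o(1)$ uniformly for $0.01\le p\le0.99$.

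For every other $m$, including $0$ and $n$, either $q_{m,k}>1/2$ or
\eqref{lower} holds. In the first case $z_m\ge\pi\sqrt{n/(2k)}\to\infty$. In
the second case, \eqref{js} and \eqref{stir} give
$$z_m\ge\tfrac56\sqrt{2\pi n}\,w_m-o(1)
\ge\tfrac56\cdot10\,e^{-1/6}-o(1)>3$$
for large $n$. Hence $m_n/n\in[0.01,0.99]$ for large $n$, and
$\Phi(m_n/n)\to\Phi(7/12)$. Therefore $m_n/n\to7/12$. \qed

\end{document}
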